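# On the conditioning of sparse contraction certificates for multiplex integral control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Russo certify that a delayed nonlinear network with $m$ integral layers rejects polynomial disturbances by checking contraction in a $p$-norm after a change of coordinates $T$. The certified overshoot and disturbance gain are proportional to the condition number $\kappa$ of $T$. We determine how small $\kappa$ can be, over all protocols of their class and all positive contraction rates, when $T$ is sparse. For the unit upper bidiagonal transformations used in their designs, the least $\kappa$ is doubly exponential, $\exp(\Theta_p((1+p')^m))$, if $1<p\le\infty$ and $1/p+1/p'=1$. For $p=1$, no such transformation works once $m\ge3$. If every row of $T$ has at most $b+1$ nonzero entries, in any positions, the least $\kappa$ is $\exp(\Theta(m^2/b))$, uniformly in $p$, $m\ge4$ and $1\le b\le m$. For $p=2$ and rows confined to $b+1$ consecutive layers, with $b$ fixed, it is $\rho_b^{(1+o(1))m^2/(8b)}$, where $\rho_1=2$, $27/16\le\rho_b\le2$ and $\rho_b\to27/16$. Our constructions use delay-free feedback of each agent's own state and reference.

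## I. Introduction

A network can reject polynomial disturbances of degree $m-1$ if each agent runs a chain of $m$ integrators. In [1], these integrators form the layers of a multiplex architecture, and stability under heterogeneous delays follows from conditions on matrix measures. The conditions cannot hold in the original coordinates, so a transformation $T$ is needed. Its condition number multiplies every term of the resulting estimate. How to choose $T$ systematically is left open in [1].

The designs in [1] (two layers) and [2] (any number of layers) use a bidiagonal $T$ with unit diagonal, which leaves few parameters to search. We study what this restriction costs, and how much can be recovered with any other sparsity pattern.

*Related works.* Large transients under fast stabilisation are studied in [4], [5], and the best prefactor at a prescribed decay rate in [6]. The transformations considered here are Krylov matrices. Beckermann [7] proved that Krylov matrices with Hermitian argument, and positive definite Hankel matrices, are exponentially ill-conditioned. Exponential growth in $m$ is therefore expected, and we claim no novelty for it. These works impose no zero pattern. Since a full $T$ achieves $\kappa=e^{O(m)}$, a superexponential bound has to exploit the zeros. Quadratic forms that couple only neighbouring links of a chain, with hierarchical coefficients, are a standard device in hypocoercivity [8]. We are not aware of earlier superexponential lower bounds on their conditioning.

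We borrow several classical ideas: the transfer of Landau–Kolmogorov inequalities to contraction semigroups [9], their proof by polynomial approximation [10], estimates for exponential sums with few terms in the spirit of [11], and Gautschi's estimate of inverse Vandermonde matrices [12].

*Statement of Contributions.* (i) For every $p$, we prove that $b+1$ nonzero entries per row force $\log\kappa\ge m^2/(4800b)$ when $m\ge4$, and we give an explicit banded design of matching order. (ii) We find the doubly exponential growth of $\kappa$ for the transformations of [1], [2] when $p>1$, and show that they fail for $p=1$ and $m\ge3$. (iii) For $p=2$ and fixed bandwidth, we identify the leading constant of $\log\kappa$. Its limit for large bandwidth comes from the logarithmic capacity of a half-disc.

The lower bounds hold for all couplings, topologies, delays and agent weights allowed in [1]. They concern the constant that the method certifies, which may exceed the true output overshoot.

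## II. Mathematical preliminaries

For $p\in[1,\infty]$, let $p'$ be the conjugate exponent, $\mu_p$ the matrix measure and $\kappa_p(T)=\|T\|_p\|T^{-1}\|_p$. The standard basis of $\mathbb R^{m+1}$ is $e_0,\dots,e_m$. The shift $S$ is defined by $Se_0=0$ and $Se_k=e_{k-1}$.

We use the following standard facts, see e.g. [3].

- $\|e^{tB}\|_p\le e^{t\mu_p(B)}$ for $t\ge0$.
- The right derivative of $\varepsilon\mapsto\|y+\varepsilon By\|_p$ at $0$ is at most $\mu_p(B)\|y\|_p$.
- For $1<p<\infty$, $\mu_p(B)=\max_{\|y\|_p=1}J(y)^{\mathsf T}By$, where $J(y)_k=\operatorname{sgn}(y_k)|y_k|^{p-1}$.
- If $|X_{kl}|\le x_{l-k}$ for all $k,l$, then $\|X\|_p\le\sum_jx_j$.

**Lemma 1.** *If $\Lambda$ is a positive diagonal matrix and $\|X\|_p<1$, then*
$$\mu_p\big(-\Lambda^{1/p'}(I-X)\Lambda^{1/p}\big)\le-(1-\|X\|_p)\min_k\Lambda_{kk}.$$

*Proof.* For $p=1,\infty$, use the column and row formulas for the measure. Otherwise put $u=\Lambda^{1/p}y$, so that $J(u)=\Lambda^{1/p'}J(y)$. Hölder's inequality gives $J(u)^{\mathsf T}(I-X)u\ge(1-\|X\|_p)\|u\|_p^p$, and $\|u\|_p^p\ge\|y\|_p^p\min_k\Lambda_{kk}$. ∎

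The next lemma is a Landau–Kolmogorov inequality at the endpoint of a half-line. Its constant is exponentially small when few derivatives are nonzero there.

**Lemma 2.** *Let $Y\in C^{2L}[0,\infty)$ satisfy $|Y|\le M_-$ and $|Y^{(2L)}|\le M_+$, with $M_\pm>0$. Let $\mathcal J$ be the set of $j\in\{0,\dots,2L-1\}\setminus\{L\}$ such that $Y^{(j)}(0)\neq0$.*

*(i) If $\mathcal J$ is empty, then $|Y^{(L)}(0)|\le2\binom{2L}{L}^{-1/2}\sqrt{M_-M_+}$.*

*(ii) If $|\mathcal J|\le b$ and $L=24b$ for an integer $b\ge1$, then $|Y^{(L)}(0)|\le e^{-11b/2}\sqrt{M_-M_+}$.*

*Proof.* The Taylor polynomial $f$ of $Y$ at $0$, of degree $2L-1$, satisfies $|f(t)|\le M_-+M_+t^{2L}/(2L)!$ for $t\ge0$. Put $t=t_*e^x$, where $M_+t_*^{2L}=(2L)!\,M_-$, and let $F(x)=L!\,f(t)/t^L$. Then
$$F(x)=Y^{(L)}(0)+\sum_{j\in\mathcal J}c_je^{(j-L)x},\qquad |F(x)|\le2\cosh(Lx)\tbinom{2L}{L}^{-1/2}\sqrt{M_-M_+}.$$
Taking $x=0$ proves (i).

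For (ii), let $\delta=1/(4b)$ and define, for $a\ne0$,
$$(\Delta_aF)(x)=\frac{e^{a\delta}F(x-\delta)-e^{-a\delta}F(x+\delta)}{2\sinh a\delta}.$$
This operator fixes constants, annihilates $e^{ax}$, and maps every exponential to a multiple of itself. The moduli of its two coefficients sum to $\coth(|a|\delta)\le1+1/(|a|\delta)$.

Apply $\Delta_{j-L}$ for each $j\in\mathcal J$ and evaluate at $0$. The result is $Y^{(L)}(0)$, and only values of $F$ on $[-1/4,1/4]$ are used. The $i$-th smallest of the numbers $|j-L|$ is at least $i/2$. Hence the moduli of all the coefficients sum to at most
$$\prod_{i=1}^b(1+8b/i)=\tbinom{9b}{b}\le(9e)^b.$$
Since $\binom{2L}{L}\ge4^L/(2\sqrt L)$, the constant in (ii) is at most $2\sqrt2\,L^{1/4}(9e)^be^{L/4}2^{-L}$. For $L=24b$, its logarithm is less than $1.84+\frac14\log b-7.43b<-11b/2$. ∎

## III. System description and problem formulation

The network of [1] has $N$ agents with states $x_i\in\mathbb R^n$, which we take as outputs:
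$$\begin{aligned}\dot x_i&=f_i(x_i,t)+h_{i,0}+h_{i,0}^{(\tau)}+r_{i,1}+d_i(t),\\ \dot r_{i,k}&=h_{i,k}+h_{i,k}^{(\tau)}+r_{i,k+1},\qquad k=1,\dots,m,\quad r_{i,m+1}=0.\end{aligned}\tag{1}$$
The smooth couplings $h_{i,k}$ and $h_{i,k}^{(\tau)}$ depend on time, on a reference, and on current and delayed agent states, respectively. They do not depend on the integrator states. The disturbance $d_i$ is a polynomial of degree at most $m-1$ plus a residual $w_i$.

Let $\tilde A_{ij}$ be the blocks of the delay-free Jacobian in the variables $(x_i,r_{i,1},\dots,r_{i,m})$, and let $(\tilde B_k)_{ij}$ be the blocks for the $k$-th delay. Given invertible $T_i$, weights $\eta_i>0$ and $0<\underline\sigma<\bar\sigma$, Proposition 1 of [1] requires the following for all agents, states and times:

- **C1:** every coupling vanishes on the desired solution $x^*$;
- **C2:** $\mu_p(T_i\tilde A_{ii}T_i^{-1})+\sum_{j\ne i}\frac{\eta_j}{\eta_i}\|T_i\tilde A_{ij}T_j^{-1}\|_p\le-\bar\sigma$;
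- **C3:** $\sum_k\sum_j\frac{\eta_j}{\eta_i}\|T_i(\tilde B_k)_{ij}T_j^{-1}\|_p\le\underline\sigma$.

Its conclusion, in the norm $\|x\|=\max_i\|x_i\|_p/\eta_i$, is
$$\|x(t)-x^*(t)\|\le\kappa\,e^{-\lambda(t-t_0)}E_0+\frac{\kappa}{\bar\sigma-\underline\sigma}\sup_t\|w(t)\|.\tag{2}$$
Here $\lambda>0$, $E_0$ is the initial mismatch of the agents and integrators, and $\kappa=\max_i\|T_i\|_p\cdot\max_i\|T_i^{-1}\|_p$. We seek the least $\kappa$.

**Definition 1.** An invertible real matrix $T$ of order $n(m+1)$ is a *$p$-certificate* with rate $\bar\sigma>0$ if $\mu_p(TAT^{-1})\le-\bar\sigma$ for some $A$ that agrees with $S\otimes I_n$ outside the first block column. The $k$-th block column of $T$ is called layer $k$. We say that $T$ is

- *$b$-sparse* if each row has at most $b+1$ nonzero entries;
- *$b$-banded* if the nonzero entries of each row lie within $b+1$ consecutive layers;
- *unit bidiagonal* if $T=(I-\sum_{k=1}^ma_ke_{k-1}e_k^{\mathsf T})\otimes I_n$ with $a_k\in\mathbb R$.

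The last class is the one used in [1, Section V] and [2, eq. (7)].

**Lemma 3.** *If C2 holds, then every $T_i$ is a $p$-certificate and $\kappa\ge\kappa_p(T_i)$. Conversely, let $T$ be a $p$-certificate with $n=1$ and rate $\bar\sigma$. If each agent can use $x_i$, $x_i^*$ and $f_i$ without delay, some protocol satisfies C1–C3 with this $\bar\sigma$, with $T_i=T\otimes I_n$ and with $\kappa=\kappa_p(T)$.*

*Proof.* The first claim follows by freezing $\tilde A_{ii}$ at any state and time. For the second, write $A=S-ge_0^{\mathsf T}$ and set
$$h_{i,0}=f_i(x_i^*,t)-f_i(x_i,t)-g_0(x_i-x_i^*),\qquad h_{i,k}=-g_k(x_i-x_i^*),\quad k\ge1.$$
Then $\tilde A_{ii}=A\otimes I_n$, and C2 holds. Any delayed couplings that vanish on $x^*$ and have sufficiently small Jacobians satisfy C1 and C3. ∎

It therefore suffices to study certificates, and to construct them for $n=1$. For the lower bounds, fix a standard basis vector $v\in\mathbb R^n$ and put $B=TAT^{-1}$. The columns $c_k=T(e_k\otimes v)$ satisfy
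$$Bc_k=c_{k-1}\quad(1\le k\le m),\qquad\mu_p(B)<0.\tag{3}$$

## IV. Technical results

### A. Arbitrary sparsity patterns

**Proposition 1.** *Let $p\in[1,\infty]$ and let $b\ge1$ be an integer.*

*(i) If $m\ge4$, every $b$-sparse $p$-certificate satisfies*
$$\log\kappa_p(T)\ge\frac{m^2}{4800\,b}.$$

*(ii) If $b\le m$, then for every $\bar\sigma>0$ there is a $b$-sparse and $b$-banded $p$-certificate with rate $\bar\sigma$ and*
$$\log\kappa_p(T)\le\frac{27m^2}{b}+m\,|\log2\bar\sigma|.$$

**Remark 1.** A constant $e^{O(m)}$ in (2) thus requires some transformed coordinate to involve a number of states proportional to $m$. Changing $p$ or $\eta$, or linking distant layers, does not help. We have not optimised the numerical constants.

*Proof of (i).* Let $\nu_k$ be the number of nonzero entries of $c_k$, and let $M_k=\|c_k\|_p$. Since $T$ has at most $n(m+1)(b+1)$ nonzero entries, we can choose $v$ so that $\sum_k\nu_k\le(m+1)(b+1)$. Also, $M_k/M_l\le\kappa_p(T)$ for all $k,l$.

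Let $L=24b$ and $L\le k\le m-L$. Choose an entry of $c_k$ of largest modulus, which is at least $M_k/\nu_k$. Let $Y(t)$ be the corresponding entry of $e^{tB}c_{k+L}$. By (3), for $j\le2L$, $Y^{(j)}(t)$ is that entry of $e^{tB}c_{k+L-j}$. Hence $|Y|\le M_{k+L}$ and $|Y^{(2L)}|\le M_{k-L}$. The numbers $Y^{(j)}(0)$ lie in one row of $T$, and $Y^{(L)}(0)\ne0$. Lemma 2(ii) gives
$$M_k\le\nu_k\,e^{-11b/2}\sqrt{M_{k-L}M_{k+L}}.\tag{4}$$

Suppose first that $m+1\ge3L$. Let $H\ge1$ be the largest integer with $(2H+1)L\le m+1$, so that $(m+1)/L<2H+3\le5H$. For some $k_0\in\{0,\dots,L-1\}$, the indices $k_i=k_0+iL$, $0\le i\le2H$, satisfy $\sum_i\nu_{k_i}\le5H(b+1)$.

Take logarithms in (4) at $k_1,\dots,k_{2H-1}$ and sum with the weights $\theta_i=\min(i,2H-i)$, whose total is $H^2$. The second differences telescope:
$$\log\kappa_p(T)\ge\frac12\log\frac{M_{k_0}M_{k_{2H}}}{M_{k_H}^2}\ge\sum_i\theta_i\Big(\frac{11b}{2}-\log\nu_{k_i}\Big).$$
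By concavity of the logarithm and $\theta_i\le H$, the last sum is at least
$$H^2\Big(\frac{11b}{2}-\log\big(5(b+1)\big)\Big)\ge3bH^2.$$
Since $H>m/(120b)$, the claim follows.

Suppose now that $m+1<72b$, and put $\ell=\lfloor m/2\rfloor\ge2$. Apply Lemma 2(i), with $\ell$ in place of $L$, to $Y(t)=(e_\ell\otimes v)^{\mathsf T}e^{tA}(e_{2\ell}\otimes v)$. Here $Y^{(\ell)}(0)=1$, and we can take $M_\pm=\kappa_p(T)$. We obtain
$$\kappa_p(T)^2\ge\tfrac14\tbinom{2\ell}{\ell}\ge\tfrac32\,3^{\ell-2}.$$
Hence $\log\kappa_p(T)\ge\ell/10\ge m/25>m^2/(4800b)$. ∎

*Proof of (ii).* We truncate a scaled Vandermonde matrix. Put $\beta=\lceil b/2\rceil$ and $\gamma=8/\beta$, and define, with indices in $\{0,\dots,m\}$,
$$G_{lk}=e^{-\gamma(k-l)^2/2},\qquad\Lambda=\operatorname{diag}\big(2\bar\sigma e^{\gamma(m-k)}\big),\qquad E=\operatorname{diag}\big((-2\bar\sigma)^{-k}e^{\gamma(m-k)^2/2}\big).$$
Let $G_1$ keep the entries of $G$ with $-\beta\le k-l\le\beta-1$. Let $G_2$ keep those with $-\beta+1\le k-l\le\beta$. All other entries are set to zero. The design is
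$$T=\Lambda^{-1/p}G_1E,\qquad A=-E^{-1}G_1^{-1}\Lambda G_2E.\tag{5}$$
Each row of $T$ has at most $2\beta\le b+1$ nonzero entries, and they are consecutive.

We first bound $G^{-1}$. With $x_l=e^{\gamma l}$, we have $G_{lk}=e^{-\gamma l^2/2}x_l^ke^{-\gamma k^2/2}$. The inverse of $(x_l^k)$ consists of the coefficients of the Lagrange polynomials. Therefore, for any $x>0$,
$$|(G^{-1})_{ki}|\le e^{\gamma(k^2+i^2)/2}\,x^{-k}\prod_{j\ne i}\frac{x+x_j}{|x_i-x_j|}.$$
Take $x=x_k$ and extract the larger term from each factor. Using $\sum_{j=0}^m\max(j,k)=\frac{m(m+1)}2+\frac{k(k+1)}2$, we find
$$|(G^{-1})_{ki}|\le\frac{2\sqrt{x_kx_i}}{x_k+x_i}\prod_{a\ge1}\coth^2\frac{a\gamma}2\le\frac{e^{\pi^2/(2\gamma)}}{\cosh(\gamma(k-i)/2)}.$$
The last step uses $\int_0^\infty\log\coth x\,dx=\pi^2/8$. Summing over the diagonals gives
$$\|G^{-1}\|_p\le\Gamma:=(1+\pi\beta/4)\,e^{\pi^2\beta/16}.$$

With $\varepsilon=e^{-4\beta}$, we have $\|G-G_1\|_p\le\frac54\varepsilon$, $\|G_1-G_2\|_p\le2\varepsilon$ and $\Gamma\varepsilon\le1/16$. Thus $G_1$ is invertible, $\|G_1^{-1}\|_p\le2\Gamma$, and $X=I-G_2G_1^{-1}$ satisfies $\|X\|_p\le1/4$. Since $TAT^{-1}=-\Lambda^{1/p'}(I-X)\Lambda^{1/p}$, Lemma 1 gives the rate $\bar\sigma$.

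Next, for $k\ge1$,
$$(G_1ESE^{-1})_{lk}=-2\bar\sigma e^{\gamma(m-k+1/2)}(G_1)_{l,k-1}=-(\Lambda G_2)_{lk}.$$
So $A$ agrees with $S$ outside its first column, as required.

Finally, $\kappa_p(G_1)\le4\beta\Gamma\le e^{3\beta}$, whence
$$\log\kappa_p(T)\le\gamma m+3\beta+\gamma m^2/2+m|\log2\bar\sigma|.$$
The bounds $\gamma\le16/b$ and $\beta\le b\le m$ complete the proof. ∎

### B. Unit bidiagonal transformations

**Proposition 2.** *(i) Let $1<p\le\infty$ and $r=1+p'$. For $m\ge48$, every unit bidiagonal $p$-certificate satisfies $\log\kappa_p(T)\ge r^{m-48}$. For every $m\ge1$, there is one with $\log\kappa_p(T)\le9r^{m-1}$.*

*(ii) For $p=1$ and $m\ge3$, there is no unit bidiagonal certificate.*

**Remark 2.** The least $\log\kappa$ has order $3^m$ for $p=2$ and $2^m$ for $p=\infty$. By Proposition 1, two unconstrained entries per row give order $m^2$ for every $p$. The threshold $48$ comes from Lemma 2. Section V shows that, for $p=2$, the growth starts much earlier.

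*Proof.* By restricting to vectors $z\otimes v$, we may write the necessary conditions with $n=1$. By (3), whenever $z\neq0$ and $z_0=0$,
$$\frac{d}{d\varepsilon}\Big|_{0^+}\|Tz+\varepsilon TSz\|_p<0.\tag{6}$$

*Lower bound in (i).* We claim that, for $1\le k<m$,
$$|a_k|>2\quad\Longrightarrow\quad a_k>0\ \text{ and }\ a_{k+1}/2>(a_k/2)^r.\tag{7}$$
Testing (6) with $z=e_j$ shows that $a_j>0$ for all $j$ if $p<\infty$. If $p=\infty$, it shows this whenever $|a_j|>1$.

Now take $z=e_k+(2/a_k)e_{k+1}$. The vector $Tz$ is supported on the positions $k-1,k,k+1$, and on these positions
$$Tz=\big(-a_k,\ 1-2a_{k+1}/a_k,\ 2/a_k\big),\qquad TSz=\big(-1,\ 2/a_k,\ 0\big).$$
For $p<\infty$, (6) reads $J(Tz)^{\mathsf T}TSz<0$. This gives $2a_{k+1}/a_k-1>(a_k^p/2)^{1/(p-1)}$, which implies (7).

For $p=\infty$, the first of the three entries grows in modulus, so it cannot attain the norm. Hence $|1-2a_{k+1}/a_k|>a_k$. It follows that $|a_{k+1}|>1$, then that $a_{k+1}>0$, and finally that $a_{k+1}>a_k^2/2$. This proves (7).

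To start the recursion, use (4) with $b=1$ and $k=24$. Here $M_0=1$, $M_{24}\ge1$ and $\nu_{24}\le2$, so $|a_{48}|\ge M_{48}-1\ge e^{11}/4-1>2e$. By (7), $\kappa_p(T)\ge|a_m|\ge\exp(r^{m-48})$.

*Upper bound in (i).* Define $4a_k=16^{r^{k-1}}$ for $1\le k\le m+1$. Put $\pi_k=a_1\cdots a_k$, with $\pi_0=1$. Put $\lambda_k=1/a_{k+1}$ for $0\le k\le m$, and $\lambda_{m+1}=0$. Choose $A=S-ge_0^{\mathsf T}$ with $g_k=1/\pi_{k+1}$.

In the variables $\xi_k=\pi_kz_k$, with $\xi_{m+1}=0$, the system $\dot z=Az$ becomes $\dot\xi_k=\lambda_k(\xi_{k+1}-\xi_0)$. Moreover $\pi_k(Tz)_k=\xi_k-\xi_{k+1}$. With $\omega_k=\lambda_k-\lambda_{k+1}$, the nonzero entries of $B$ are therefore
$$B_{kj}=-\omega_k\pi_j/\pi_k\quad(j\le k),\qquad B_{k,k+1}=\lambda_{k+1}/\lambda_k.$$
The $\omega_k$ decrease and satisfy $\omega_k\ge\lambda_k/2$. Write $B=-\Lambda^{1/p'}(I-X)\Lambda^{1/p}$ with $\Lambda=\operatorname{diag}(\omega_k)$. Then $X$ has zero diagonal, $|X_{kj}|\le4^{j-k}$ for $j<k$, and
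$$|X_{k,k+1}|\le\frac{2}{\lambda_k}\Big(\frac{\lambda_{k+1}}{\lambda_k}\Big)^{1/p'}=\frac12.$$
Thus $\|X\|_p\le5/6$, and $T$ is a certificate by Lemma 1. Since $r\ge2$,
$$\kappa_p(T)\le(1+a_m)(m+1)\pi_m\le16^{3r^{m-1}}\le e^{9r^{m-1}}.$$

*Proof of (ii).* For $p=1$, testing (6) with $e_1$ and $e_2$ gives $a_1,a_2>0$. Testing with $e_3$ gives $a_2<1$. For $z=a_2e_1+e_2$, the first three entries of $Tz$ and $TSz$ are $(-a_1a_2,0,1)$ and $(a_2-a_1,1,0)$, and the others vanish. Then (6) gives $a_2>1+a_1$, a contradiction. ∎

### C. The sharp constant for banded Euclidean certificates

Let $K(m,b)$ be the infimum of $\kappa_2(T)$ over $b$-banded $2$-certificates of any positive rate. Call $\gamma>0$ *$b$-admissible* if there is a nonzero Laurent polynomial $\psi(s)=\sum_{|j|\le b}\psi_js^j$ such that, on $|s|=1$,
$$\psi(s)\ge0,\qquad(\mathcal L_\gamma\psi)(s):=-s^{-1}\psi(e^{\gamma/2}s)-s\,\psi(e^{-\gamma/2}s)\ge0.\tag{8}$$
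Both conditions are preserved on replacing $\psi(s)$ by $\psi(1/s)$. By averaging, the coefficients may be taken real and even. Let $\gamma_b$ be the infimum of the $b$-admissible numbers, and let $\rho_b=e^{b\gamma_b}$.

**Proposition 3.** *For every fixed $b\ge1$,*
$$\lim_{m\to\infty}\frac{\log K(m,b)}{m^2}=\frac{\log\rho_b}{8b}.$$
*Moreover, $\rho_1=2$, $27/16\le\rho_b\le2$ for all $b$, and $\lim_{b\to\infty}\rho_b=27/16$.*

**Remark 3.** For fixed $\gamma$, (8) is a convex feasibility problem whose size does not depend on $m$ or $N$. One solution yields $T$ and the gains for every $m$, through (9) and (10) below. The rate is not prescribed here and may decrease with $m$.

*Proof.* For a symmetric matrix $P$ indexed by $0,\dots,m$, let
$$D_{kl}=-(P_{k-1,l}+P_{k,l-1}),\qquad1\le k,l\le m.$$
Thus $-D$ is obtained from $PS+S^{\mathsf T}P$ by deleting row and column $0$. Put
$$u_k=e^{-\gamma(k-m/2)^2/2},\qquad\hat u_k=e^{-\gamma(k-(m+1)/2)^2/2}.$$
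We use the Fejér–Riesz theorem: a nonzero Laurent polynomial of degree at most $b$ that is nonnegative on the unit circle equals $|q|^2$ there, for a polynomial $q$ of degree at most $b$ with no zeros in the open disc.

*Step 1: from (8) to a certificate.* Given a real even solution of (8), define
$$P_{kl}=\psi_{l-k}/(u_ku_l).\tag{9}$$
Substitution gives $D_{kl}=e^{-\gamma/4}(\mathcal L_\gamma\psi)_{l-k}/(\hat u_k\hat u_l)$. The symbol $\mathcal L_\gamma\psi$ is nonzero, as its leading coefficient shows. A finite Toeplitz matrix with a nonzero nonnegative polynomial symbol is positive definite, so $P\succ0$ and $D\succ0$. Choose
$$g=P^{-1}(S^{\mathsf T}Pe_0+e_0),\qquad A=S-ge_0^{\mathsf T}.\tag{10}$$
Then $PA+A^{\mathsf T}P=-\operatorname{diag}(2,D)\prec0$. The upper Cholesky factor $T$ of $P$ is therefore a $b$-banded $2$-certificate.

The Toeplitz matrix $(\psi_{l-k})$ is the Gram matrix of multiplication by $q$. That multiplication contains a square triangular Toeplitz block with diagonal $q(0)\ne0$, whose inverse has norm $e^{O(m)}$. Hence $\kappa_2(T)\le e^{\gamma m^2/8+O(m)}$, and $\limsup m^{-2}\log K(m,b)\le\gamma_b/8$.

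*Step 2: from certificates to (8).* Let $\gamma>8\liminf m^{-2}\log K(m,b)$. Take $b$-banded certificates, along a sequence $m\to\infty$, with $\limsup m^{-2}\log\kappa_2(T)<\gamma/8$. Scale them so that $\|T^{-1}\|_2=1$, and let $P_{kl}=c_k^{\mathsf T}c_l$. Then $I\preceq P\preceq\kappa_2(T)^2I$, and $P_{kl}=0$ for $|k-l|>b$. By (3), $D\succ0$.

The Laurent polynomial
$$\psi(s)=\sum_{k,l}P_{kl}u_ku_ls^{l-k}$$
has degree at most $b$, is nonnegative on the circle, and has $\psi_0\ge e^{-\gamma/4}$. Extend $P$ by zero to $\mathbb Z^2$, and extend $D$ by its defining formula. Shifting indices gives
$$\sum_{k,l\in\mathbb Z}D_{kl}\hat u_k\hat u_ls^{l-k}=e^{-\gamma/4}(\mathcal L_\gamma\psi)(s).$$
On the circle, the terms with $1\le k,l\le m$ have a nonnegative sum. Every other nonzero term has $|k-l|\le b+1$ and an index equal to $0$ or $m+1$. Thus, for large $m$,
$$\mathcal L_\gamma\psi\ge-C\,\kappa_2(T)^2e^{-\gamma(m/2-b-1)^2},$$
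where $C$ depends only on $b$ and $\gamma$. The right side tends to zero. Since $|\psi_j|\le\psi_0$, a subsequence of $\psi/\psi_0$ converges to a solution of (8) with constant coefficient $1$. Hence $\gamma\ge\gamma_b$, which proves the limit formula.

*Step 3: $\rho_b\le2$ and $\rho_1=2$.* If $\psi=|q|^2$ on the circle, for any nonzero polynomial $q$, then
$$\mathcal L_\gamma\psi=-2\,|q(e^{-\gamma/2}s)|^2\operatorname{Re}\frac{F_q(s)}s,\qquad F_q(s):=\frac{q(e^{\gamma/2}s)}{q(e^{-\gamma/2}s)},\tag{11}$$
at all but finitely many points of the circle. For $q_{a,j}(s)=\prod_{i=0}^{j-1}(1-ae^{-(i+1/2)\gamma}s)$, the quotient telescopes:
$$F_{q_{a,j}}(s)=\frac{1-as}{1-ae^{-j\gamma}s}.\tag{12}$$
Take $j=b$, $a=\sqrt2$ and $e^{b\gamma}=2$. At $s=e^{\mathrm i\theta}$,
$$|1-s/\sqrt2|^2\operatorname{Re}\big(F_q(s)/s\big)=-\sqrt2\,(\cos\theta-1/\sqrt2)^2\le0.$$
So $\rho_b\le2$.

For $b=1$, normalise $\psi=1-2c\cos\theta$, with $|c|\le1/2$. At $\theta=\pi/4$ we have $\mathcal L_\gamma\psi=2ce^{\gamma/2}-\sqrt2$. Hence (8) forces $e^\gamma\ge2$.

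*Step 4: $\rho_b\ge27/16$.* We use Green functions and logarithmic capacity as in [13]. The half-disc $\mathcal H_R=\{\zeta:|\zeta|\le R,\ \operatorname{Re}\zeta\le0\}$ has capacity $4R/(3\sqrt3)$. Indeed, the map $(\zeta-\mathrm iR)/(\zeta+\mathrm iR)=1-2\mathrm iR/\zeta+\cdots$ sends its exterior onto a sector of opening $3\pi/2$. The point $1$ lies at angle $\pi/2$ from one side, so the conformal radius there is $3\sin(\pi/3)$. The capacity is $2R$ divided by this radius.

Let $\psi$ solve (8), with Fejér–Riesz factor $q(s)=q(0)\prod_i(1-x_is)$, where $|x_i|\le1$. Then $F_q$ is analytic on the closed disc and $F_q(0)=1$. The identity
$$|1-e^{\gamma/2}x|^2-e^\gamma|1-e^{-\gamma/2}x|^2=(e^\gamma-1)(|x|^2-1)$$
shows that $|F_q|\le R:=e^{b\gamma/2}$ on the circle. By (11), $F_q(s)/s$ maps the circle into $\mathcal H_R$.

Let $\mathcal G$ be the Green function of the exterior of $\mathcal H_R$ with pole at infinity, extended by zero. The function $\mathcal G(F_q(s)/s)+\log|s|$ is subharmonic in the disc and vanishes on the circle. Its value at $0$ is $-\log\operatorname{cap}\mathcal H_R$. The maximum principle gives $\operatorname{cap}\mathcal H_R\ge1$, that is, $e^{b\gamma}\ge27/16$.

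*Step 5: $\rho_b\to27/16$.* Let $R_0=3\sqrt3/4$ and fix $R>R_0$. Let $\Psi(s)=1/s+\cdots$ map the disc conformally onto the exterior of $\mathcal H_{R_0}$. It extends continuously to the circle. For $\delta<1$ close to $1$, the function
$$F(s)=s\big(\delta\Psi(\delta s)-(R-R_0)/2\big)$$
is analytic near the closed disc and has $F(0)=1$. On the circle, it satisfies $|F|<R$ and $\operatorname{Re}(F(s)/s)<0$.

By the argument principle, $F$ has exactly one zero $s_0$ in the disc, and $s_0\ne0$. Write
$$F(s)=\frac{1-s/s_0}{1-\bar s_0s}\,F_1(s).$$
On a slightly larger disc, $F_1$ has no zeros and $|F_1|<R_1:=R|s_0|$. Since $F_1(0)=1$, we have $R_1>1$. The function $1-\log F_1/\log R_1$ has positive real part on that disc and equals $1$ at $0$. Its Herglotz representation gives
$$\log F_1(s)=-2\log R_1\int\frac{xs}{1-xs}\,d\nu(x),$$
where $\nu$ is a probability measure on a circle centred at $0$ of radius less than $1$.

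For large $b$, put $\gamma=2\log R/b$, $b_0=\lfloor2\log(1/|s_0|)/\gamma\rfloor$ and $b_1=b-b_0$. Then $e^{-b_0\gamma}\to|s_0|^2$ and $b_1\gamma\to2\log R_1$. Choose points $x_1,\dots,x_{b_1}$ on the smaller circle whose empirical measures converge weakly to $\nu$, and let
$$q(s)=q_{1/s_0,\,b_0}(s)\prod_{i=1}^{b_1}(1-x_is).$$
By (12), the contribution of the first factor to $F_q$ tends to $(1-s/s_0)/(1-\bar s_0s)$. The contribution of the remaining factors has logarithm
$$-\gamma\sum_i\frac{x_is}{1-x_is}+O(b\gamma^2)\longrightarrow\log F_1(s).$$
Both limits are uniform on the unit circle. Thus $F_q\to F$ there, and by (11), $\gamma$ is $b$-admissible for large $b$. Hence $\limsup\rho_b\le R^2$. Letting $R\downarrow R_0$ completes the proof. ∎

## V. Application example

Consider the high-voltage DC ring of [1], for which $n=1$ and $p=2$, and increase the number of integral layers to $m=10$.

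### A. Unit diagonal

For a unit bidiagonal certificate, take $P=T^{\mathsf T}T$. The matrix $D\succ0$ of Section IV-C has entries
$$D_{kk}=2a_k,\qquad D_{k,k+1}=-(1+a_k^2),\qquad D_{k,k+2}=a_{k+1}.$$
Its $2\times2$ principal minors give $a_{k+1}>(1+a_k^2)^2/(4a_k)$, and in particular $a_2>3/4$. Testing a consecutive $3\times3$ block with the vector $(2,3,2)$ and minimising over $a_{k+1}$ gives
$$a_{k+2}>\tfrac{119}{96}+\tfrac32a_k^2-a_k.$$
Hence $a_4>4/3$ and $a_6>5/2$, and the $2\times2$ bound gives $a_7>5$. By (7), $a_{10}>2(5/2)^{27}$. Both $T$ and $T^{-1}$ have an entry of modulus $a_{10}$. Therefore $\kappa>10^{22}$ in (2), for every choice of gains and weights.

### B. Free diagonal

Let layer $0$ compensate the locally measured line currents, and take the delayed gains small enough for C3. Use (9) with $\gamma=\log2$ and $\psi(s)=2-s-1/s$, the solution for $b=1$ found in Step 3. The Cholesky factor is
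$$T_{kk}=\sqrt{\tfrac{k+2}{k+1}}\;2^{(k-m/2)^2/2},\qquad T_{k,k+1}=-\sqrt{\tfrac{k+1}{k+2}}\;2^{(k+1-m/2)^2/2}.$$
With the gains (10), C1–C3 hold for some $\bar\sigma>0$. The Toeplitz matrix of $\psi$ has eigenvalues $4\sin^2\frac{j\pi}{2m+4}$, $1\le j\le m+1$. Therefore
$$\kappa\le2^{m^2/8}\cot\frac{\pi}{2m+4}<4.5\cdot10^4\qquad(m=10).$$
This $T$ has the same zero pattern as the transformation in [1], and its condition number is smaller by more than seventeen orders of magnitude. By Proposition 3, no $1$-banded certificate improves the coefficient of $m^2$ in the exponent.

## VI. Conclusions and future work

We determined how far the constant $\kappa$ of [1] can be reduced with sparse transformations. The unit bidiagonal choice is doubly exponential for $p>1$, and infeasible beyond two layers for $p=1$. With $b+1$ entries per row and $1\le b\le m$, the optimal $\log\kappa$ has order $m^2/b$ in every $p$-norm. For Euclidean certificates of fixed bandwidth and unrestricted rate, we also found the leading constant. The leading constant remains open for $p\ne2$ and for a prescribed rate. We also do not know whether Proposition 1(i) holds when only the average number of nonzero entries per row is bounded.

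## References

[1] S. Xie and G. Russo, "On the design of multiplex control to reject disturbances in nonlinear network systems affected by heterogeneous delays," arXiv:2209.08993, 2022.

[2] S. Xie and G. Russo, "A multiplex approach against disturbance propagation in nonlinear networks with delays," arXiv:2206.03535, 2022.

[3] F. Bullo, *Contraction Theory for Dynamical Systems*. Kindle Direct Publishing, 2022.

[4] R. N. Izmailov, "The 'peak' effect in stationary linear systems whose inputs and outputs are scalar," *Avtomatika i Telemekhanika*, no. 8, pp. 56–62, 1987.

[5] B. T. Polyak, A. A. Tremba, M. V. Khlebnikov, P. S. Shcherbakov, and G. V. Smirnov, "Large deviations in linear control systems with nonzero initial conditions," *Avtomatika i Telemekhanika*, no. 6, pp. 18–41, 2015.

[6] C. Quan and G. Wang, "Endpoint asymptotics of optimal stabilization prefactors," arXiv:2609.05863, 2026.

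[7] B. Beckermann, "The condition number of real Vandermonde, Krylov and positive definite Hankel matrices," *Numerische Mathematik*, vol. 85, pp. 553–577, 2000.

[8] C. Villani, "Hypocoercivity," *Memoirs of the American Mathematical Society*, vol. 202, no. 950, 2009.

[9] M. W. Certain and T. G. Kurtz, "Landau–Kolmogorov inequalities for semigroups and groups," *Proceedings of the American Mathematical Society*, vol. 63, pp. 226–230, 1977.

[10] A. Gorny, "Contribution à l'étude des fonctions dérivables d'une variable réelle," *Acta Mathematica*, vol. 71, pp. 317–358, 1939.

[11] P. Turán, *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[12] W. Gautschi, "On inverses of Vandermonde and confluent Vandermonde matrices," *Numerische Mathematik*, vol. 4, pp. 117–123, 1962.

[13] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
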